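\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ReLU}{\mathtt{ReLU}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\step}[2]{\par\medskip\noindent\textbf{Step #1:} #2\par\nopagebreak\smallskip}

\title{Faster Layer-wise Approximation Rates\\ for Sine--ReLU Networks and Their Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Shen, and Xu showed that every $f\in L^p([0,1]^d)$ admits one network of
width $3dN+2d+4$, with two sine neurons per layer and $\ReLU$ elsewhere, whose
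readout at layer $\ell+4$ has error at most $(2d+1)\omega_{f,p}(N^{-\ell})$ for
all $\ell$. We keep the architecture and the constant and replace $N^{-\ell}$ by
\[
\min\bigl\{N^{-\ell},\,(1+N/\kappa)^{-c\kappa\ell}\bigr\},
\qquad \kappa=\min\{1+\ell/d,\,N\},
\]
where $c>0$ is absolute. The exponent of the width is thus quadratic in the depth,
and in deep layers the average refinement per layer is exponential in the width.
At every fixed depth, we prove that the new exponent is optimal up to an absolute
factor, with no restriction on the weights. The lower bound rests on a Remez
inequality for sine networks whose constants depend only on the dimension and the
number of neurons. This inequality also proves Yarotsky's conjecture that sine
networks of fixed size are not universal.
\end{abstract}

\section{Introduction}

A multiscale approximation can be improved without discarding what has already been
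computed. Multigrade deep learning \cite{Xu} asks the same of a neural network: new
layers are appended, old layers are frozen, and the approximation is read at every
depth. Zhang, Shen, and Xu \cite{ZSX} gave this idea a quantitative form. Their
network has width $3dN+2d+4$, and each layer divides every grid interval into $N$
parts. The $\ReLU$ neurons locate the input on the grid, and two sine neurons per
layer convert the location into a value of the target.

A refinement factor proportional to the width is natural for $\ReLU$ neurons. On a
region where the earlier layers are affine, a layer of width $W$ cuts a space of
dimension $d$ by $W$ hyperplanes, which creates at most about $W^d$ cells. A sine
neuron changes this count. Its output is an additional coordinate that all later
$\ReLU$ layers can cut. This suggests two questions. How much faster can the same
architecture converge if its sine neurons also help to locate the input? And does
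anything limit the rate, given that two sine neurons already fit arbitrary finite
data to any accuracy?

\subsection{Main contributions}

Theorem~\ref{thm:main} strengthens \cite[Theorem~2.1]{ZSX}. The targets, width,
activation, readout layers, and constant $2d+1$ are unchanged. The scale at which
the modulus of $f$ is evaluated is never larger than $N^{-\ell}$, and it is much
smaller once $N$ and $\ell/d$ exceed absolute constants.
Table~\ref{tab:compare} lists the resulting gains, with the constants from
Theorem~\ref{thm:split}.

\begin{table}[htbp]
\centering
\caption{Layer-wise bounds with two sine neurons per layer. The first two rows
refer to width $3dN+2d+4$.}
\label{tab:compare}
\begin{tabular}{lcc}
\toprule
 & \cite{ZSX} & This paper\\
\midrule
Scale for fixed $\ell\ge4d$, as $N\to\infty$ & $N^{-\ell}$
 & $O\bigl(N^{-\max\{\ell,\,(\ell-4d)^2/(16d)\}}\bigr)$\\
Scale for fixed $N$, as $\ell\to\infty$ & $N^{-\ell}$
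 & $O\bigl(\max\{N,2^{(N-9)/6}\}^{-\ell}\bigr)$\\
Width giving $N^{-\ell}$ for all $\ell$ & $3dN+2d+4$ & $2dN+3d+5$\\
Width giving $N^{-\ell}$ for large $\ell$ & $3dN+2d+4$ & $6d\log_2N+7d+17$\\
\bottomrule
\end{tabular}
\end{table}

Theorem~\ref{thm:lower} answers the second question by a lower bound that holds for
arbitrary real weights. Together, the two results show that at each fixed level
$\ell\ge1$ the best worst-case error for $\alpha$-H\"older targets is
\[
N^{-\Theta(\alpha(\ell+\ell^2/d))}\qquad\text{as }N\to\infty,
\]
with absolute constants in the exponent. The lower bound applies even to networks
designed for that one level.

The main tool for the lower bound is Theorem~\ref{thm:remez}. It says that a sine
network of given size cannot be much smaller than its maximum on a large set,
whatever its frequencies are. In particular, such networks are not dense in
$C([0,1])$, as conjectured in \cite{Y23}.

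\subsection{Related work}

The result we improve is \cite[Theorem~2.1]{ZSX}, which builds on the geometric rate
at a prescribed depth in \cite{ZZZZ}. We use the interpolation lemma with two sines
from \cite{ZZZZ}. From \cite{ZSX} we take the coordinatewise averaging argument and
the idea of propagating an exact periodic signal that is rounded in separate
neurons. In both papers an approximation depends on only two sine neurons. We show
in Section~\ref{sec:limits} that no such design can have error below $W^{-O(L)}$ at
width $W$ and depth $L$.

\paragraph{Periodic activations and digit extraction.}
Yarotsky and Zhevnerchuk \cite{YZ} obtain error $\exp(-c\sqrt n)$ with $n$ weights
by combining $\ReLU$ with a periodic activation. Jiao et al.\ \cite{Jiao} read the
binary digits of the input in parallel from sines of geometrically increasing
frequencies. Their network has a prescribed accuracy, uses the activation $2^x$, and
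needs one sine neuron for each digit in a single layer. We borrow the use of
increasing frequencies, but extract many digits from each sine by the classical
folding of $\ReLU$ layers \cite{Tel}. Holding an estimate while the next one is
computed also appears in \cite{HPY}, where recurrent $\ReLU$ networks attain
algebraic rates at all times.

\paragraph{Lower bounds with unrestricted weights.}
Lower bounds for $\ReLU$ networks usually come from the VC dimension \cite{SYZ},
which is infinite once a sine is present. Bounds for general activations restrict
the size or precision of the weights \cite{LSYZ}. Some restriction is needed in
general, since networks of fixed size with $\sin$ and $\arcsin$ are universal
\cite{Y21}. Yarotsky \cite{Y23} proves non-universality for one layer of
transcendental activations, and for sine networks with two hidden layers and one
neuron in the second. He conjectures it for all sine networks of fixed size. We know
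of no earlier proof, and of no earlier lower bound on the rate of deep sine--$\ReLU$
networks with unrestricted weights.

\paragraph{Remez inequalities and equidistribution.}
For sums of sines, a Remez inequality independent of the frequencies is the
Tur\'an--Nazarov inequality \cite{Naz}. We obtain one for nested sines, without an
explicit exponent. The local part of our proof is the Bautin ideal argument for
analytic families \cite{FY}. The global part separates slow, rational, and
equidistributed behavior. It is modeled on the factorization theorem of Green and
Tao \cite{GT} and on the ultralimit treatment of equidistribution in \cite{Tao}.

\medskip
Section~\ref{sec:results} states the results. Sections~\ref{sec:upper}
and~\ref{sec:lower} derive the upper and lower bounds from five propositions, which
are proved in Section~\ref{sec:aux}. Section~\ref{sec:conclusion} lists what remains
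open.

\section{Main results}\label{sec:results}

We fix the notation in Section~\ref{sec:notation}, state the layer-wise rates in
Section~\ref{sec:rates}, and turn to their optimality in Section~\ref{sec:limits}.

\subsection{Notation}\label{sec:notation}

Lebesgue measure is written $|E|$, and $L^p$ norms are taken on $[0,1]^d$ unless a
domain is shown. For $1\le p<\infty$, let
\[
\omega_{f,p}(t)=\sup_{\|h\|_2\le t}\|f(\cdot+h)-f\|_{L^p([0,1]^d\cap([0,1]^d-h))}.
\]
For $0<\alpha\le1$, the class $\mathcal H^\alpha$ consists of the functions on
$[0,1]^d$ with $|f|\le1$ and $|f(x)-f(x')|\le\|x-x'\|_2^\alpha$.

A \emph{network of width $W$} is a sequence of affine maps
$\mathcal A_1\colon\R^d\to\R^W$ and $\mathcal A_r\colon\R^W\to\R^W$, $r\ge2$. Its
hidden states are $\mathcal V_0(x)=x$ and
$\mathcal V_r=\varrho\circ\mathcal A_r\circ\mathcal V_{r-1}$, where, as in \cite{ZSX},
\[
\varrho(y)=\bigl(\sin y_1,\sin y_2,\ReLU(y_3),\ldots,\ReLU(y_W)\bigr).
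\]
A \emph{readout of layer $r$} is a scalar affine function of $\mathcal V_r$.

The lower bounds allow all skip connections. A \emph{circuit} on $\R^n$ is a finite
list of neurons, each applying $\sin$ or $\ReLU$ to an affine function of the input
and the earlier neurons. An \emph{output} is an affine function of the input and all
neurons. The \emph{pattern} of an input is the set of $\ReLU$ neurons with positive
preactivation. A \emph{sine circuit of size $s$} has at most $s$ sine neurons and no
$\ReLU$ neurons. Its preactivations are called \emph{phases}.

\subsection{Main theorem and its consequences}\label{sec:rates}

\begin{theorem}\label{thm:main}
Let $f\in L^p([0,1]^d)$ with $1\le p<\infty$, and let $N\ge2$ be an integer. Put
\[
\kappa_\ell=\min\{1+\ell/d,\,N\},\qquad
h_\ell=\min\bigl\{N^{-\ell},\,(1+N/\kappa_\ell)^{-\kappa_\ell\ell/512}\bigr\}.
\]
There are one network of width $3dN+2d+4$ and readouts $\Gamma_\ell$ of its layers
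$\ell+4$ such that $\Phi_\ell=\Gamma_0+\dots+\Gamma_\ell$ is also a readout of layer
$\ell+4$ and
\[
\|f-\Phi_\ell\|_{L^p}\le(2d+1)\,\omega_{f,p}(h_\ell)\qquad\text{for all }\ell\ge0.
\]
\end{theorem}

The number $512$ is the price of one formula for all $N$ and $\ell$. The next
theorem has better constants in the two limiting regimes. It divides the width
between a uniform grid with ratio $N$ and $6q$ neurons that process sines.

\begin{theorem}\label{thm:split}
For integers $N\ge2$ and $q\ge0$, the conclusion of Theorem~\ref{thm:main} holds
with width $2dN+3d+6q+5$ and with $h_\ell$ replaced by numbers $H_\ell\le N^{-\ell}$
that do not depend on $f$ or $p$. If $q\ge1$, then also
\begin{enumerate}
\item[(a)] $H_\ell\le17d^2(1+q/\mu)^{-\mu\ell/(16d)}$ for $\ell\ge8d$, where
$\mu=\min\{\ell/8,q\}$;
\item[(b)] $H_\ell\le C_{d,\ell}\,q^{-(\ell-4d)^2/(16d)}$ for $\ell\ge4d$;
\item[(c)] $H_\ell\le C_{d,q}\,2^{-(q-1/4)\ell/d}$ for $\ell\ge0$.
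\end{enumerate}
\end{theorem}

The first two rows of Table~\ref{tab:compare} use
\begin{equation}\label{eq:q}
q=\lfloor(dN-d-1)/6\rfloor,
\end{equation}
for which the width is at most $3dN+2d+4$. The third row uses $q=0$. The fourth uses
grid ratio $2$ and $q=\lceil d\log_2N\rceil+1$.

The bounds hold at every level, but our readout changes only at every second layer,
so that $\Gamma_\ell=0$ for even $\ell\ge2$. This frees one sine neuron in each
layer. As in \cite{ZSX}, we give no bound on the coefficients.

For $\ell\ge dN$ we have $h_\ell\le2^{-N\ell/512}$, which gives the following rule
for choosing the depth.

\begin{corollary}\label{cor:depth}
Suppose that $\omega_{f,p}(t)\le\lambda t^\alpha$ for $0<t\le1$. Let $\varepsilon>0$
and $b=\alpha^{-1}\log_2((2d+1)\lambda/\varepsilon)$. Then the readouts of
Theorem~\ref{thm:main} satisfy $\|f-\Phi_\ell\|_{L^p}\le\varepsilon$ whenever
$\ell\ge\max\{dN,\,512\,b/N\}$.
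\end{corollary}

As $\varepsilon\downarrow0$, the choice $N\approx\sqrt{b/d}$ makes both the width and
the depth $O(\sqrt{db})$. At that width, the bound of \cite{ZSX} requires depth of
order $b/\log b$.

\subsection{Lower bounds for unrestricted coefficients}\label{sec:limits}

For a fixed number of sines, accuracy is limited by the number of $\ReLU$ patterns.

\begin{theorem}\label{thm:lower}
For $d,s\ge1$ there are $c,C>0$ with the following property. For all $0<\alpha\le1$
and all integers $m,P\ge1$, some $f\in\mathcal H^\alpha$ satisfies
\[
\|f-\Phi\|_{L^1}\ge c\,(mP)^{-\alpha/d}\bigl(\log_2(2mP)\bigr)^{-C}
\]
for every output $\Phi$ of every circuit with at most $s$ sine neurons, at most $m$
$\ReLU$ neurons, and at most $P$ patterns on $[0,1]^d$.
\end{theorem}

Let $\mathcal E_\ell(N)=\sup_{f\in\mathcal H^\alpha}\inf_\Phi\|f-\Phi\|_{L^p}$, where
$\Phi$ ranges over the sums of readouts of the first $\ell+4$ layers of all networks
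of width $3dN+2d+4$.

\begin{corollary}\label{cor:sharp}
Let $\ell\ge1$ and $L=\ell+4$. There are $c,C>0$, independent of $N$, such that
\[
c\,N^{-\alpha(L+L^2/d)}\le\mathcal E_\ell(N)\le C\,N^{-\alpha(\ell+\ell^2/d)/25}
\qquad\text{for all }N\ge2.
\]
\end{corollary}

\begin{proof}
For the upper bound, use Theorem~\ref{thm:split} with \eqref{eq:q}. The number
$(\ell+\ell^2/d)/25$ is at most $\ell$ if $\ell\le24d$, and at most
$(\ell-4d)^2/(16d)$ otherwise.

For the lower bound, let $W=3dN+2d+4$ and fix the pattern of the first $r-1$ layers.
The preactivations of layer $r$ are then fixed affine functions of $n=d+2(r-1)$
quantities, namely the input and the earlier sines. By the standard count of cells in
a hyperplane arrangement, layer $r$ has at most $\sum_{i\le n}\binom{W-2}{i}\le W^n$
patterns. Apply Theorem~\ref{thm:lower} with $s=2L$, $m=WL$, and $P=W^{dL+L(L-1)}$.
Since $mP=LW^{dL+L^2-(L-1)}$, the spare power of $W$ absorbs the logarithm.
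\end{proof}

If $\Phi$ depends on only two sine neurons in total, the same count gives
$P\le W^{(d+2)L}$. The worst-case error is then at least
$c_{d,\alpha}W^{-\alpha(1+4/d)L}$, uniformly in $W$ and $L$. Thus the geometric rates
of \cite{ZZZZ,ZSX} have the optimal order of exponent for their design, and the gain
in Theorem~\ref{thm:main} requires more sines to feed each readout.

\begin{theorem}\label{thm:remez}
For $n,s\ge1$ there is $\tau>0$ such that every nonzero output $F$ of a sine circuit
of size $s$ on $\R^n$ satisfies
\[
\bigl|\{z\in[0,1]^n:|F(z)|\le\delta\sup\nolimits_{[0,1]^n}|F|\}\bigr|\le2n\,\delta^\tau
\qquad\text{for all }\delta>0.
\]
\end{theorem}

In particular, $\ReLU(t-1/2)$ is not a uniform limit on $[0,1]$ of outputs of sine
circuits of bounded size. This proves the non-universality conjectured in \cite{Y23}.

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:split}}\label{sec:upper}

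\subsection{Proof strategy}

Suppose that a coordinate $x$ is known within $1/M$, and that $\cos(\pi Mx)$ and
$\sin(\pi Mx)$ are known within $2/B$. Then $x$ is known within $\sqrt2/(BM)$. The
digits of these two values can be computed before the coarser information is
available. We therefore start a new stream of digits in every layer and let many
streams run side by side. The network never converts their digits back to a
position. It joins them into one integer label, and the decoder supplies a value for
each label.

A continuous network computes a digit incorrectly on a small transition set, and
later layers cannot shrink this set. For that reason each digit is used for only
finitely many layers. A slower uniform grid, which can be rounded afresh at any
depth, eventually takes over its role.

\subsection{Averages, labels, and their realization}\label{sec:labels}

The level sets of our labels are not grid cells. We need an averaging estimate that
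allows a point to use the mean of a neighboring cell.

\begin{proposition}\label{prop:average}
Let $M\ge1$ be an integer and $\eta\ge0$. Let
$\beta_1,\ldots,\beta_d\colon[0,1)\to\{0,\ldots,M-1\}$ be measurable, with
$\beta_i(t)\le Mt\le\beta_i(t)+1+\eta$. If $g(x)$ is the mean of $f$ on
$\prod_i[\beta_i(x_i)/M,(\beta_i(x_i)+1)/M]$, then
\[
\|f-g\|_{L^p}\le2d(1+\eta)^d\,\omega_{f,p}\bigl((1+\eta)/M\bigr).
\]
\end{proposition}

To define the labels, let $T(y)=\dist(y,2\Z)$, and suppose first that $q\ge1$. For
$j\ge1$, let $i(j)\in\{1,\ldots,d\}$ be congruent to $j$ modulo $d$, and set
\[
\mu_j=\min\{j,q\},\quad n_j=1+\lfloor q/\mu_j\rfloor,\quad
M_1=\dots=M_d=1,\quad M_{j+d}=n_j^{2\mu_j}M_j/\sqrt2 .
\]
\emph{Stage $j$} consists of two \emph{streams}. They start at layers $t=2j-1$ and
$t=2j$, respectively, with the initial values
\[
z_0=\tfrac12\bigl(1+\cos(\pi M_jx_{i(j)})\bigr)\qquad\text{and}\qquad
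z_0=\tfrac12\bigl(1+\sin(\pi M_jx_{i(j)})\bigr).
\]
For $a=1,\ldots,2\mu_j$, each stream assigns to layer $t+a$ the value
$z_a=T(n_jz_{a-1})$ and the \emph{digit}
\begin{equation}\label{eq:digit}
\#\{k\in\{1,\ldots,n_j-1\}:z_{a-1}>k/n_j\}\in\{0,\ldots,q\}.
\end{equation}
List the digits of all streams as $\gamma_0,\gamma_1,\ldots$. The stages completed by
layer $r$ are $1,\ldots,J(r)$, where
\begin{equation}\label{eq:J}
J(r)=\#\{j\ge1:2j+2\mu_j\le r\}=\max\{\lfloor r/4\rfloor,\lfloor r/2\rfloor-q\}.
\end{equation}

Next, choose integers $j_0=j_1=1<j_2<j_3<\cdots$ recursively so that $r_e=2j_e-1$
satisfies
\begin{equation}\label{eq:epoch}
N^{r_e-1}\ge M_j\qquad\text{for all }e\ge1\text{ and }j<j_{e-1}+d.
\end{equation}
\emph{Epoch $e$} consists of the stages $j_e\le j<j_{e+1}$. For $r_e\le r<r_{e+1}$,
a digit is \emph{live} at layer $r$ if it belongs to a stage $j\ge j_{e-1}$ and is
assigned to one of the first $r$ layers. Such a digit belongs to epoch $e-1$ or $e$.
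Each digit is live at only finitely many layers. For $x\in[0,1)^d$, define
\begin{equation}\label{eq:label}
k_r(x)=1+\sum_{i=1}^dN^{(i-1)(r-1)}\lfloor N^{r-1}x_i\rfloor
+N^{d(r-1)}\sum_{\gamma_\iota\text{ live at }r}(q+1)^\iota\gamma_\iota(x).
\end{equation}
This label takes finitely many positive integer values, and it determines every floor
and every digit in \eqref{eq:label}. Put
\[
\rho_r=\max\{1/M_j:J(r)<j\le J(r)+d\}.
\]
When $q=0$, there are no streams, the last sum in \eqref{eq:label} is empty, and we
put $\rho_r=1$.

\begin{proposition}\label{prop:resolve}
If $k_r(x)=k_r(x')$, then $\|x-x'\|_\infty\le\rho_r$.
\end{proposition}

\begin{proposition}\label{prop:realize}
For each odd $r\ge1$, fix $u_r\ge0$, $v_r,w_r\in\R$, and $\varepsilon_r>0$. There are
a network of width $2dN+3d+6q+5$ and functions $\Psi_r$ such that $|\Psi_r|\le u_r$,
\[
\Psi_r=u_r\sin\bigl(v_r\sin(w_rk_r)\bigr)
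\quad\text{outside a set of measure at most }\varepsilon_r,
\]
and $\Psi_r$ is a readout of each of the layers $r+2$, $r+3$, and $r+4$.
\end{proposition}

The decoder is supplied by the following known result.

\begin{lemma}[{\cite[Proposition~A.2]{ZZZZ}; see also \cite[Lemma~4.2]{ZSX}}]
\label{lem:decode}
Let $y_1,\ldots,y_K\in\R$ and $u=\max_k|y_k|$. For each $\varepsilon>0$ there are
$v,w\in\R$ with $|u\sin(v\sin(wk))-y_k|<\varepsilon$ for $k=1,\ldots,K$.
\end{lemma}

\subsection{Completion of the proof}

A constant target is represented by a bias, so assume that $f$ is not almost
everywhere constant. Proposition~\ref{prop:average} with $M=1$ and $\eta=0$ gives
$\omega_{f,p}(1)>0$. Splitting a translation into $n$ equal steps gives
$\omega_{f,p}(1)\le n\,\omega_{f,p}(1/n)$. Hence $\omega_{f,p}(t)>0$ for all $t>0$.

\step{1}{Approximate $f$ by a function of the label.}
Let $t_r=\min\{N^{-(r-1)},17d^2\rho_r\}$. We claim that some function $g_r$ of $k_r$
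satisfies
\begin{equation}\label{eq:gr}
\|f-g_r\|_{L^p}\le(2d+\tfrac12)\,\omega_{f,p}(t_r).
\end{equation}
If $t_r=N^{-(r-1)}$, use Proposition~\ref{prop:average} with $M=N^{r-1}$,
$\beta_i(t)=\lfloor Mt\rfloor$, and $\eta=0$.

Otherwise $17d^2\rho_r<1$. Each floor and digit in \eqref{eq:label} depends on one
coordinate. The level sets of $k_r$ are therefore the products of the pieces of $d$
finite partitions of $[0,1)$, and each piece has diameter at most $\rho_r$ by
Proposition~\ref{prop:resolve}. Take $M=\lfloor1/(8d^2\rho_r)\rfloor$, and let
$\beta_i=\lfloor M\inf I\rfloor$ on each piece $I$ of the $i$th partition.
Proposition~\ref{prop:average} applies with $\eta=M\rho_r\le1/(8d^2)$. Since
$(1+\eta)^d\le1+1/(4d)$ and $(1+\eta)/M\le16d^2\rho_r+\rho_r\le t_r$, we obtain
\eqref{eq:gr}.

\step{2}{Decode the labels.}
For odd $r$, let $u_r=\max|g_r|$. By Lemma~\ref{lem:decode}, with the value zero at
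unused labels, there are $v_r,w_r$ such that $u_r\sin(v_r\sin(w_rk_r))$ is within
$\omega_{f,p}(t_r)/4$ of $g_r$. Choose $\varepsilon_r$ with
$2u_r\varepsilon_r^{1/p}\le\omega_{f,p}(t_r)/4$. Proposition~\ref{prop:realize} and
\eqref{eq:gr} give $\|f-\Psi_r\|_{L^p}\le(2d+1)\omega_{f,p}(t_r)$.

Let $r(\ell)$ be the odd number in $\{\ell+1,\ell+2\}$, and set
\[
\Phi_\ell=\Psi_{r(\ell)},\qquad H_\ell=t_{r(\ell)}\le N^{-\ell},\qquad
\Gamma_\ell=\Phi_\ell-\Phi_{\ell-1},\qquad\Phi_{-1}=0.
\]
Both $\Phi_\ell$ and $\Phi_{\ell-1}$ are readouts of layer $\ell+4$, and so is
$\Gamma_\ell$.

\step{3}{Estimate the scales.}
Let $q\ge1$. Since $M_{j+d}>M_j$, replacing $J(r)$ by a smaller integer in the
definition of $\rho_r$ can only increase it. For (a) and (b) we use
$J_0=\lfloor(\ell+1)/4\rfloor$ and put $k=J_0+1-d\ge\ell/4-d$. Suppose that
$0\le b_1\le b_2\le\cdots$ and $\log(M_{i+d}/M_i)\ge b_i-C$ for $i\le J_0$, where
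$C\ge0$. Each $b_i$ is at least the mean of itself and its $d-1$ predecessors,
with $b_i=0$ for $i\le0$. Hence
\begin{equation}\label{eq:growth}
\log M_j\ge b_{j-d}+b_{j-2d}+\dots-CJ_0\ge\frac1d\sum_{i=1}^kb_i-CJ_0,
\qquad J_0<j\le J_0+d.
\end{equation}

For (a), let $b(y)=\min\{y,q\}\log(1+q/\min\{y,q\})$. This function is nondecreasing
and concave, with $b(0)=0$. We have $\log(M_{i+d}/M_i)\ge b(i)$. Indeed, if
$\mu_i=1$, then $n_i^2/\sqrt2\ge n_i=1+q$. If $\mu_i\ge2$, use
$n_i^2\ge\frac43(n_i+1)\ge\frac43(1+q/\mu_i)$ and $(4/3)^2>\sqrt2$. For $\ell\ge8d$
we have $k\ge\ell/8$, so concavity gives
$\sum_{i\le k}b(i)\ge kb(k)/2\ge\ell\,b(\ell/8)/16$. Now (a) follows from
\eqref{eq:growth} with $C=0$.

For (b), note that $n_i\ge q/i$. We may take $b_i=2i\log q$ and $C=C_\ell$ in
\eqref{eq:growth}, and then $\sum_{i\le k}b_i\ge k^2\log q$. For (c), note that
$M_{j+d}=2^{2q-1/2}M_j$ for $j\ge q$, and that $J(r(\ell))\ge\ell/2-q$ by
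\eqref{eq:J}. This proves Theorem~\ref{thm:split}.

\step{4}{Return to width $3dN+2d+4$.}
Take $q$ from \eqref{eq:q}, set the unused neurons to zero, and write
$\kappa=\kappa_\ell$. If $\kappa\le256$, then
$(1+N/\kappa)^{\kappa/512}\le\sqrt{1+N}\le N$, so $h_\ell=N^{-\ell}\ge H_\ell$. If
$\kappa>256$, then $\ell\ge\kappa d/2\ge8d$ and $q\ge dN/16$, so
$\mu\ge d\kappa/16$ in (a). Since $\mu\log(1+q/\mu)$ increases in both variables,
\[
H_\ell\le17d^2(1+N/\kappa)^{-\kappa\ell/256}\le(1+N/\kappa)^{-\kappa\ell/512}.
\]
The last step uses $(1+N/\kappa)^{\kappa\ell/512}\ge2^{64d}$. Thus $H_\ell\le h_\ell$
in both cases, which proves Theorem~\ref{thm:main}.\qed

\section{Proof of Theorems~\ref{thm:lower} and~\ref{thm:remez}}\label{sec:lower}

\subsection{Proof strategy}

For large $b$ and uniformly distributed $t\in[0,1]$, the three neurons
\[
\sin(bt),\quad\sin(bt+t^2),\quad\sin(b\sin(bt))
\qquad\text{behave like}\qquad
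\sin\phi_1,\quad\sin(\phi_1+t^2),\quad\sin\phi_2,
\]
where $\phi_1,\phi_2$ are independent uniform angles. The large weight has
disappeared from the second list. We show that every sine circuit has such a model.
The model forgets the values of the circuit at individual points, which can be
arbitrary, but it preserves the measures of sets.

We use this fact twice. With ``slow'' meaning bounded, it gives
Theorem~\ref{thm:remez}. That theorem allows us to repeat the argument with ``slow''
meaning polynomial in $R$, where $1/R$ is a given accuracy. The resulting models can
be described by $(\log R)^{O(1)}$ bits. Each $\ReLU$ pattern therefore carries little
information, and a packing argument gives Theorem~\ref{thm:lower}.

\subsection{Slow and fast phases}

Outputs of sine circuits are entire functions. Let
$\Delta=\{z\in\mathbb C^n:\max_i|z_i|\le4\}$.

\begin{proposition}\label{prop:local}
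Given $n,s,A$, there is $C$ with the following property. If every phase of a sine
circuit of size $s$ on $\R^n$ has oscillation at most $A$ on $[-1,1]^n$, then each
output $F$ satisfies $\sup_\Delta|F|\le C\sup_{[-1,1]^n}|F|$.
\end{proposition}

To handle large phases, we work with sequences indexed by $\nu=1,2,\ldots$ and fix a
nonprincipal ultrafilter on the indices. A statement holds for \emph{most} $\nu$ if
it holds on a set in the ultrafilter. Among finitely many alternatives, one holds for
most $\nu$, and every sequence in a compact metric space has a limit along the
ultrafilter. We suppress $\nu$ and understand all relations for most $\nu$. Sizes,
dimensions, and exponents do not depend on $\nu$.

Fix a sequence $R\ge2$. Write $a\preceq b$ if $|a|\le R^C|b|$ for some constant $C$,
and $a\asymp b$ if $a\preceq b\preceq a$. Write $a\prec b$ if $b\preceq a$ fails,
that is, if $R^C|a|<|b|$ for every $C$. Call $a$ \emph{moderate} if $a\preceq1$ and
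\emph{negligible} if $a\prec1$.

Let $Z_r=[0,1]\times(\R/2\pi\Z)^r$, with points $(t,\phi)$, uniform probability
measure $|\cdot|$, and supremum norm $\|\cdot\|$. A sequence $F$ of functions on
$Z_r$ is \emph{tame} if, as periodic functions, they are outputs of sine circuits of
fixed size on $\R^{1+r}$ whose phases have moderate gradient on $[0,1]\times\R^r$.
The weights themselves are unrestricted. Apply Proposition~\ref{prop:local} and
Cauchy's estimate on cubes of side $R^{-C}$, on which the phases have bounded
oscillation. This gives
\begin{equation}\label{eq:bernstein}
\|\nabla F\|\preceq\|F\|\qquad\text{for tame }F,
\end{equation}
with the same exponent for all outputs of the given circuits.

Call $R$ \emph{admissible} if, for every nonzero tame $F$ and every constant $A$,
there is a constant $B$ such that
\begin{equation}\label{eq:admissible}
\bigl|\{|F|\le R^{-B}\|F\|\}\bigr|\le R^{-A}.
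\end{equation}

\begin{proposition}\label{prop:fast}
Let $R$ be admissible, and let $y_1,\ldots,y_s$ be the neurons of a sequence of sine
circuits on $\R$ with arbitrary weights. There are $r\le s$, smooth maps
$\vartheta\colon[0,1]\to\R^r$, and tame functions $Y_j$ on $Z_r$ such that
$\|Y_j\|\le1$, $y_j(t)=Y_j(t,\vartheta(t))$, and
\begin{equation}\label{eq:equi}
\int_0^1\chi(t,\vartheta(t))\,dt-\int_{Z_r}\chi\prec1
\end{equation}
for every sequence $\chi$ of functions on $Z_r$ with moderate norm and moderate
Lipschitz constant.
\end{proposition}

\subsection{The Remez inequality}

\begin{proof}[Proof of Theorem~\ref{thm:remez}]
We begin with sets of measure $1/4$ in one variable.

\step{1}{The constant sequence $R=2$ is admissible.}
For this $R$, the phases of a nonzero tame $F$ have bounded oscillation on
$[0,1]\times[0,2\pi]^r$. By Proposition~\ref{prop:local} and Montel's theorem,
$F/\|F\|$ converges uniformly along the ultrafilter to a real analytic function of
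norm one. Its zero set has measure zero, which implies \eqref{eq:admissible}.

\step{2}{Large sets control the supremum.}
We claim that there is $C_0=C_0(s)\ge2$ such that
\begin{equation}\label{eq:quarter}
\sup\nolimits_I|g|\le C_0\sup\nolimits_E|g|
\end{equation}
for every output $g$ of a sine circuit of size $s$ on $\R$, every bounded interval
$I$, and every measurable $E\subseteq I$ with $|E|\ge|I|/4$. By an affine change of
variable, take $I=[0,1]$. Otherwise there are $g_\nu,E_\nu$ violating
\eqref{eq:quarter} with $C_0=\nu$. Proposition~\ref{prop:fast} with $R=2$ gives
$g(t)=F(t,\vartheta(t))$ for a nonzero tame $F$. Choose a constant $\delta>0$ with
$|\{|F|\le2\delta\|F\|\}|\le1/16$. By \eqref{eq:bernstein}, we may apply
\eqref{eq:equi} to a Lipschitz cutoff of $F/\|F\|$. It follows that
$\{t:|g(t)|\le\delta\|F\|\}$ has measure at most $1/8$ for most $\nu$. This set
contains $E_\nu$ when $\nu>1/\delta$, a contradiction.

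\step{3}{Pass to small sets.}
Let $\sup_{[0,1]}|g|=1$ and $E_\delta=\{t\in[0,1]:|g(t)|\le\delta\}$. Suppose that
$|E_\delta|<1/4$. The maximal dyadic intervals $I$ with $|E_\delta\cap I|\ge|I|/4$
cover $E_\delta$ up to a null set, and maximality gives $|E_\delta\cap I|<|I|/2$. By
\eqref{eq:quarter} they lie in $E_{C_0\delta}$, so $|E_{C_0\delta}|\ge2|E_\delta|$.
For any $\delta>0$, let $j\ge0$ be the least integer with $|E_{C_0^j\delta}|\ge1/4$.
Then $|E_\delta|\le2^{-j}$, and \eqref{eq:quarter} gives $C_0^{j+1}\delta\ge1$. Hence
$|E_\delta|\le2\delta^{\tau_0}$ with $\tau_0=1/\log_2C_0$.

\step{4}{Pass to several variables.}
Let $|F|$ attain its maximum on $[0,1]^n$ at $z^*$, and write
$z^{(i)}=(z_1,\ldots,z_i,z^*_{i+1},\ldots,z^*_n)$. If $|F(z)|\le\delta|F(z^*)|$, then
$|F(z^{(i)})|\le\delta^{1/n}|F(z^{(i-1)})|$ and $F(z^{(i-1)})\ne0$ for some $i$. For
fixed $z_1,\ldots,z_{i-1}$, Step~3 confines $z_i$ to a set of measure at most
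$2\delta^{\tau_0/n}$. Fubini's theorem and summation over $i$ finish the proof.
\end{proof}

\subsection{Completion of the proof}

Theorem~\ref{thm:remez} shows that every sequence $R\ge2$ is admissible. We use this
to obtain a statement about a single circuit. Below, an affine inequality may be
strict or weak.

\begin{lemma}\label{lem:model}
For each $s$ there is an integer $n$ with the following property. Let $R\ge2$ be a
number, and let $y=(y_1,\ldots,y_s)$ be the neurons of a sine circuit on $\R$. There
is a sine circuit of size $n$ on $\R^n$, whose phases have gradient at most $R^n$ on
$[0,1]^n$, with outputs $Y\colon[0,1]^n\to[-1,1]^s$ such that
\[
\Bigl|\,|\{t\in[0,1]:y(t)\in\Pi\}|-|\{z\in[0,1]^n:Y(z)\in\Pi\}|\,\Bigr|\le1/R
\]
for every $\Pi\subseteq\R^s$ defined by at most $R$ affine inequalities.
\end{lemma}

\begin{proof}
Otherwise, choose a counterexample $(R_\nu,y_\nu)$ for each $n=\nu$, and apply
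Proposition~\ref{prop:fast}. After we rescale the angles and add dummy variables, the
resulting $Y$ meets the bounds on size and gradient with $n=\nu$ for most $\nu$. Some
$\Pi=\Pi_\nu$ must therefore have discrepancy greater than $1/R$.

The condition $Y\in\Pi$ consists of at most $R$ inequalities $F_i>0$ or $F_i\ge0$,
where the $F_i$ are outputs of one circuit. If some $F_i$ vanishes identically, its
inequality either can be deleted or makes both sets empty. We may thus assume that
there is at least one inequality and that $\|F_i\|=1$ for all $i$. By
\eqref{eq:bernstein}, $G=\min_iF_i$ has a moderate Lipschitz constant. For
$\delta=R^{-B}$, piecewise linear functions of $G$ give
$\chi^-\le\mathbf 1_{\{Y\in\Pi\}}\le\chi^+$, with values in $[0,1]$ and moderate
Lipschitz constants, that agree where $|G|>\delta$. By Theorem~\ref{thm:remez},
\[
\int_{Z_r}(\chi^+-\chi^-)\le\sum_i|\{|F_i|\le\delta\}|\le2(1+r)R\,\delta^\tau\le\frac1{2R}
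\]
for a large constant $B$. Applying \eqref{eq:equi} to $\chi^\pm$ bounds the
discrepancy by $1/(2R)$ plus a negligible term, a contradiction.
\end{proof}

An \emph{$(s,m)$-set} is a subset of $[0,1]^d$ defined by $m$ affine inequalities in
$x$ and the neurons of one sine circuit of size $s$. The empty set is an example. Let
$\xi$ be the probability measure on $[0,1]^d$ with density
$\prod_i(\pi\sqrt{x_i(1-x_i)})^{-1}$. Each factor lies between $2/\pi$ and $1$ for
$x_i\in[1/8,7/8]$.

\begin{lemma}\label{lem:cover}
For $d,s\ge1$ there is $C_1\ge1$ with the following property. Let $m\ge1$ and
$R\ge m+2d+8$, and let $Q_1,\ldots,Q_K\subseteq[1/4,3/4]^d$ be closed cubes with
sides parallel to the axes. As $S$ ranges over all $(s,m)$-sets, the vectors
$(\xi(S\cap Q_j))_{j\le K}$ can be covered by at most $\exp(C_1m(\log R)^{C_1})$
balls of radius $C_1/R$ in the maximum norm.
\end{lemma}

\begin{proof}
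Take $n$ from Lemma~\ref{lem:model} for size $s+d$. Let $\mathcal T$ consist of the
outputs, bounded by one on $[0,1]^n$, of sine circuits of size $n$ whose phases have
gradient at most $R^n$ there. Fix $A\ge1$ so large that $\delta=R^{-A}$ satisfies
$\delta^\tau\le R^{-2}$, with $\tau=\tau(n,n)$ from Theorem~\ref{thm:remez}. All
constants below depend only on $d$ and $s$.

\step{1}{Construct a small $\delta$-net in $\mathcal T$.}
Identify the cube $Q_0=[0,R^{-n}]^n$ affinely with $[-1,1]^n$.
Proposition~\ref{prop:local} bounds the Taylor coefficients of order $j$ of each
$F\in\mathcal T$ by $C4^{-j}$. Given a constant $B$, we can therefore determine $F$
within $R^{-B}$ on $Q_0$ by rounding its $O((\log R)^n)$ coefficients of order
$O(\log R)$, each to one of $R^{O(1)}$ values. If two members of $\mathcal T$ have
the same rounded coefficients, their difference $G$ is an output of a sine circuit of
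size $2n$, and $|G|\le2R^{-B}$ on $Q_0$. Since $|Q_0|=R^{-n^2}$,
Theorem~\ref{thm:remez} gives $|G|\le R^{C-B}$ on $[0,1]^n$, with $C$ independent of
$B$. Taking $B=A+C$ gives a uniform $\delta$-net with $\exp(O((\log R)^{n+1}))$
elements.

\step{2}{Replace $S$ by a model.}
Fix $S$. Consider the finitely many sets $E$ that are either some $S\cap Q_j$ or a
slab $\{|x_i-c|\le\delta\}$ around a face $x_i=c$ of some $Q_j$. Put
$x_i(t)=(1+\sin(ba_it))/2$, where $a_1,\ldots,a_d$ are rationally independent. By
Weyl's equidistribution theorem, $|\{t\in[0,1]:x(t)\in E\}|\to\xi(E)$ as
$b\to\infty$. The theorem applies because the corresponding subset of the torus is
defined by finitely many analytic inequalities, so its boundary is null. Fix $b$ for
which all these errors are at most $1/R$.

Substituting $x(t)$ into the circuit that defines $S$ gives a sine circuit of size
$s+d$ on $\R$. Lemma~\ref{lem:model} now provides $X_1,\ldots,X_d\in\mathcal T$ and
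outputs $F_1,\ldots,F_m$ of the same circuit such that
\begin{equation}\label{eq:model}
\Bigl|\xi(S\cap Q_j)-|\{X\in Q_j,\ F_1>0,\ldots,F_m>0\}|\Bigr|\le2/R,
\qquad|\{|X_i-c|\le\delta\}|\le4/R.
\end{equation}
Here an identically zero $F_i$ has been replaced by $1$ or $-1$, according to whether
its inequality was weak or strict. The other $F_i$ have null zero sets, so strictness
is immaterial. We normalize each $F_i$ to have supremum norm one.

\step{3}{Round the model.}
Replace the $m+d$ functions $X_i,F_i$ by nearest elements of the net. Membership in
the first set in \eqref{eq:model} changes only where some $|F_i|\le\delta$, or where
$X$ lies in one of the $2d$ slabs of $Q_j$. These points have measure at most
$2nm\delta^\tau+8d/R=O(1/R)$. Thus $m+d$ net elements determine the whole vector
within $O(1/R)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $k\ge1$ be an integer and $K=k^d$. Divide $[1/4,3/4]^d$ into $K$ equal cubes
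$\widehat Q_j$, and let $Q_j$ be the concentric cube of half the side length. For an
output $\Phi$, put $a(\Phi)=(\xi(\{\Phi>0\}\cap Q_j))_{j\le K}$.

\step{1}{Cover the vectors $a(\Phi)$.}
Given a pattern, replace the $\ReLU$ neurons in it by the identity and the others by
zero. This leaves a sine circuit of size $s$. By induction along the list of neurons,
an input has this pattern exactly when the $\ReLU$ preactivations, computed in the
modified circuit, have the prescribed signs. Hence $\{\Phi>0\}$ is a disjoint union
of $P$ sets, possibly empty, each of which is an $(s,m+1)$-set. By
Lemma~\ref{lem:cover}, the vectors $a(\Phi)$ are covered by
$\exp(2C_1mP(\log R)^{C_1})$ balls of radius $C_1P/R$.

\step{2}{Construct separated targets.}
For $\sigma\in\{-1,1\}^K$, the function
$f_\sigma(x)=\frac12\sum_j\sigma_j\dist(x,\R^d\setminus\widehat Q_j)^\alpha$ belongs
to $\mathcal H^\alpha$, and $\sigma_jf_\sigma\ge k^{-\alpha}/16$ on $Q_j$. Let
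$c_0=(2\pi)^{-d}$, so that $\xi(Q_j)\ge c_0/K$. Suppose that every $f_\sigma$ is
within $c_0k^{-\alpha}/256$ in $L^1$ of an output $\Phi_\sigma$ allowed in the
theorem. Markov's inequality gives
\[
\sum_j\bigl|a_j(\Phi_\sigma)-\xi(Q_j)\mathbf 1_{\{\sigma_j=1\}}\bigr|\le c_0/16.
\]
If $\sigma$ and $\sigma'$ differ in at least $K/4$ places, it follows that
$\|a(\Phi_\sigma)-a(\Phi_{\sigma'})\|_\infty\ge c_0/(8K)$. A maximal family of such
sign vectors has at least $e^{K/8}$ members, by Hoeffding's bound for the size of a
Hamming ball.

\step{3}{Compare the counts.}
Let $V=mP$ and $R=C_2KV$, with $C_2=C_2(d,s)$ so large that Lemma~\ref{lem:cover}
applies and $2C_1P/R<c_0/(8K)$. Each ball from Step~1 then contains at most one
vector from Step~2, so
\[
K\le16\,C_1V\bigl(\log(C_2KV)\bigr)^{C_1}.
\]
Take $k=\lceil(AV(\log_2(2V))^{C_1})^{1/d}\rceil$ with $A\ge3$. The last inequality
implies $A\le C_3(\log A)^{C_1}$, which is false for a large $A=A(d,s)$. For this
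$k$, some $f_\sigma$ has distance at least $c_0k^{-\alpha}/256$ from every allowed
output. This is the asserted bound.
\end{proof}

\section{Proofs of the auxiliary propositions}\label{sec:aux}

Sections~\ref{sec:aux-average} and~\ref{sec:aux-network} complete the upper bound.
Sections~\ref{sec:aux-slow} and~\ref{sec:aux-fast} complete the lower bound and do
not use Theorem~\ref{thm:remez}.

\subsection{Averaging and the resolution of the labels}\label{sec:aux-average}

\begin{proof}[Proof of Proposition~\ref{prop:average}]
Let $E_i$ average a function in its $i$th variable over
$[\beta_i(x_i)/M,(\beta_i(x_i)+1)/M]$, so that $g=E_1\cdots E_df$. Each value of
$\beta_i$ is taken on a set of measure at most $h=(1+\eta)/M$. Jensen's inequality
therefore bounds the norm of $E_i$ on $L^p$ by $(1+\eta)^{1/p}$. Every point of the
averaging interval is within $h$ of $x_i$, so Jensen's inequality and Tonelli's
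theorem also give
\[
\|f-E_if\|_{L^p}^p\le M\int_{-h}^h\omega_{f,p}(|u|)^p\,du\le2(1+\eta)\,\omega_{f,p}(h)^p.
\]
The result follows from $f-g=\sum_{i=1}^dE_1\cdots E_{i-1}(f-E_if)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:resolve}]
The case $q=0$ is trivial. Let $q\ge1$ and $r_e\le r<r_{e+1}$, and put
$\delta_j=|x_{i(j)}-x'_{i(j)}|$. We show by induction that $\delta_j\le1/M_j$ for
$j\le J(r)+d$. For $j<j_{e-1}+d$, this follows from \eqref{eq:epoch} and the equality
of the floors in \eqref{eq:label}.

Now let $j_{e-1}\le j\le J(r)$ and assume $\delta_j\le1/M_j$. All digits of stage $j$
are live, so they agree at $x$ and $x'$. In either stream, $z_{a-1}(x)$ and
$z_{a-1}(x')$ thus lie in one interval $[k/n_j,(k+1)/n_j]$, on which
$z\mapsto T(n_jz)$ multiplies distances by $n_j$. The final values lie in $[0,1]$, so
$|z_0(x)-z_0(x')|\le n_j^{-2\mu_j}$. Combining the two streams gives
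\[
2M_j\delta_j\le2\sin(\pi M_j\delta_j/2)
=\bigl|e^{\mathrm i\pi M_jx_{i(j)}}-e^{\mathrm i\pi M_jx'_{i(j)}}\bigr|
\le2\sqrt2\,n_j^{-2\mu_j}.
\]
Hence $\delta_{j+d}=\delta_j\le1/M_{j+d}$. The indices $J(r)<j\le J(r)+d$ cover all
coordinates, which proves the proposition.
\end{proof}

\subsection{Construction of the network}\label{sec:aux-network}

\begin{proof}[Proof of Proposition~\ref{prop:realize}]
Table~\ref{tab:width} allocates the neurons of a layer, and unused neurons are set to
zero. Any readout of one layer can serve as a preactivation in the next. For an
integer $n\ge1$, we have $T(nT(y))=T(ny)$. On $[0,1]$, the function $T(nz)$ is a
linear combination of the $n$ \emph{folding neurons} $\ReLU(z-k/n)$, $0\le k<n$. The
first of them equals $z$.

\begin{table}[htbp]
\centering
\caption{Neurons in each hidden layer.}
\label{tab:width}
\begin{tabular}{llc}
\toprule
Neurons & Task & Count\\
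\midrule
First sine & Start a stream & $1$\\
Second sine & Inner and outer sine of the decoder, in turn & $1$\\
Copies & Keep $x_i=\ReLU(x_i)$ & $d$\\
Uniform grid & Two triangle waves and a floor for each $x_i$ & $d(2N+2)$\\
Streams & Fold and extract digits & $6q$\\
Registers & Sum the digits of two epochs & $2$\\
Memory & Keep the last approximation & $1$\\
\bottomrule
\end{tabular}
\end{table}

\step{1}{Compute the uniform grid.}
Write $x$ for one coordinate, put $a=2/(N+1)$, and let
\[
A_r=T(N^rx),\qquad B_r=T(N^r(x-a)).
\]
Each of $A_1,B_1$ has at most $N$ breakpoints in $(0,1)$, so both are readouts of
$2N$ neurons and the copy of $x$ in layer one. Since $A_{r+1}=T(NA_r)$ and
$B_{r+1}=T(NB_r)$, the use of $2N$ folding neurons per layer makes $A_r,B_r$ exact
readouts of layer $r$ for all $r$.

Consider $S(y)=a+(1-2a)T(y)-T(y-a)$. It is affine on $[0,a]$ and on $[a,1]$, with
$S(0)=S(1)=0$ and $S(a)=2a(1-a)>0$. Moreover $S(y+1)=-S(y)$. Thus $S(y)$ and $-S(-y)$
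both have the sign $(-1)^{\lfloor y\rfloor}$ for $y\notin\Z$. Let $y=N^rx$. Since
$N^ra\equiv(-1)^ra\pmod2$, the readout
\[
S_r=(-1)^r\bigl(a+(1-2a)A_r-B_r\bigr)
\]
equals $S(y)$ for even $r$ and $-S(-y)$ for odd $r$. With $b=\frac12-A_r$, we have
$\lfloor y\rfloor=y-\frac12+(-1)^{\lfloor y\rfloor}b$. Consequently, for $\delta>0$,
\begin{equation}\label{eq:floor}
\lfloor N^rx\rfloor=N^rx-\tfrac12-b+\ReLU(S_r/\delta+b)-\ReLU(S_r/\delta-b)
\quad\text{if }|S_r|\ge\delta/2.
\end{equation}
With two more neurons, the right side is a readout of layer $r+1$. The measure of the
exceptional set tends to zero with $\delta$. The floors in $k_1$ are zero and need no
neurons.

\step{2}{Run the streams.}
The first sine neuron of layer $t$ computes the cosine or sine that starts the stream
at that layer. One step of a stream of stage $j$, with current value $z$, uses $n_j$
folding neurons and the $n_j-1$ neurons $\ReLU(z-k/n_j-\delta)$. It gives $T(n_jz)$
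exactly, together with the nonnegative readout
\begin{equation}\label{eq:ramp}
\frac1\delta\sum_{k=1}^{n_j-1}\bigl(\ReLU(z-k/n_j)-\ReLU(z-k/n_j-\delta)\bigr).
\end{equation}
This equals the digit \eqref{eq:digit} unless $z\in(k/n_j,k/n_j+\delta)$ for some
$k$. The set of such inputs decreases to the empty set as $\delta\downarrow0$.

The stream occupies $2n_j-1\le3q/\mu_j$ neurons for $2\mu_j$ layers. Consecutive
cosine streams start two layers apart. If $j$ is the earliest stage whose cosine
stream is running in a given layer, then at most $\mu_j$ cosine streams are running.
Each uses at most $3q/\mu_j$ neurons, because $\mu_j$ is nondecreasing. So $3q$
neurons suffice for the cosine streams, and likewise for the sine streams.

\step{3}{Assemble the labels.}
In a layer $r_e\le r<r_{e+1}$, the two registers belong to epochs $e-1$ and $e$. Each
holds the sum of the readouts \eqref{eq:ramp} of its epoch from layers before $r$,
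with the weights $(q+1)^\iota$. This sum is a nonnegative readout of the preceding
layer, so one $\ReLU$ neuron holds it. At layer $r_e$, the register of epoch $e$
starts at zero and replaces that of epoch $e-2$. Combining the registers, the live
digits of layer $r$, and \eqref{eq:floor} as in \eqref{eq:label} gives a readout
$\widetilde k_r$ of layer $r$.

Give each floor and each digit its own $\delta$. No triangle wave or stream value
depends on these choices. Each label has finitely many terms, and each term occurs in
finitely many labels. We can therefore choose each $\delta$ so that, for every odd
$r$ whose label contains the term, its exceptional set has measure at most
$\varepsilon_r$ divided by the number of terms in $k_r$. Then
$|\{\widetilde k_r\ne k_r\}|\le\varepsilon_r$ for all odd $r$.

\step{4}{Decode and hold.}
For odd $r$, the second sine neuron computes $\sin(w_r\widetilde k_r)$ in layer $r+1$
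and $\sin(v_r\sin(w_r\widetilde k_r))$ in layer $r+2$. Let $\Psi_r$ be $u_r$ times
the latter value. The memory neuron holds $\Psi_r+u_r\ge0$ in layers $r+3$ and $r+4$.
Different odd $r$ use each of these two neurons in disjoint layers, so the
construction is consistent.
\end{proof}

\subsection{Circuits with slow phases}\label{sec:aux-slow}

A slow phase may arise from the cancellation of very large terms, so
Proposition~\ref{prop:local} does not follow from compactness of the weights. We use
two classical facts \cite[Chapter~II]{GR}. The ring of germs of holomorphic functions
at $0\in\mathbb C^k$ is Noetherian. Moreover, division in its ideals is bounded, by a
theorem of Cartan. Precisely, let $G_1,\ldots,G_h$ be holomorphic on a neighborhood
$O$ of $0$. There are a neighborhood $O'\subseteq O$ of $0$ and a constant $C$ such
that every bounded holomorphic $g$ on $O$ whose germ lies in the ideal generated by
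the $G_i$ equals $\sum_ig_iG_i$ on $O'$, with $g_i$ holomorphic and
$\sup_{O'}|g_i|\le C\sup_O|g|$.

\begin{proof}[Proof of Proposition~\ref{prop:local}]
In this proof, $\|\cdot\|$ is the supremum on $[-1,1]^n$. Call a sequence $u$ of
functions on $\Delta$ \emph{regular} if $u_\nu=U(\cdot,w_\nu)$ for most $\nu$, where
$w_\nu\to0$ in some $\mathbb C^k$ along the ultrafilter and $U$ is a fixed
holomorphic function near $\Delta\times\{0\}$. A regular sequence is bounded and
converges uniformly on $\Delta$. Coordinates and bounded sequences of constants are
regular. Concatenating parameters shows that sums, products, and sines of regular
sequences are regular.

\step{1}{If $u\ne0$ is regular, then so is $u/\|u\|$.}
Expand $U(z,w)=\sum_\beta U_\beta(w)z^\beta$. Cauchy's estimates give
$\sup_O|U_\beta|\le C\rho^{-|\beta|}$ for some $\rho>4$ and some neighborhood $O$ of
$0$. Finitely many coefficients $U_{\beta_1},\ldots,U_{\beta_h}$ generate the ideal
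of all the $U_\beta$. Divide every coefficient by these generators with bounds, and
sum the series again. This gives
\[
U(z,w)=\sum_{i=1}^hU_{\beta_i}(w)V_i(z,w),
\]
with each $V_i$ holomorphic near $\Delta\times\{0\}$. Since $u\ne0$, the number
$\lambda_\nu=\max_i|U_{\beta_i}(w_\nu)|$ is positive. The ratios
$U_{\beta_i}(w_\nu)/\lambda_\nu$ are bounded, so $u/\lambda$ is regular. Its limit
has a Taylor coefficient of modulus one, and hence does not vanish identically on the
real cube. Thus $\lambda/\|u\|$ is bounded, and $u/\|u\|$ is regular.

The same conclusion holds for any nonzero linear combination $u$ of regular sequences
with arbitrary real coefficients. Indeed, we may first divide by the largest absolute
value of a coefficient.

\step{2}{Induct over the neurons.}
Take a sequence of circuits as in the proposition, with phases $\theta_j$. Suppose
that the first $j-1$ neurons are regular, and let $u=\theta_j-\theta_j(0)$. Either
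$u=0$, or $u/\|u\|$ is regular by Step~1. Since $\|u\|\le A$, the sequence $u$ is
regular in both cases. Reducing $\theta_j(0)$ modulo $2\pi$ shows that $\sin\theta_j$
is regular. Hence all neurons are regular, and so is $F/\|F\|$ for every sequence of
nonzero outputs. In particular, no such sequence satisfies
$\sup_\Delta|F_\nu|>\nu\|F_\nu\|$ for all $\nu$. This proves the proposition.
\end{proof}

\subsection{Separating the fast phases}\label{sec:aux-fast}

Fix an admissible sequence $R$. Tame functions remain tame under linear combinations
with arbitrary coefficients, under setting some angles to zero, and under the
substitution $\phi\mapsto b\phi$ for a moderate integer $b$. If $B$ is tame with
moderate norm and $k\in\Z^r$ is moderate, then $\sin(c+k\cdot\phi+B)$ is tame for any
real sequence $c$, by \eqref{eq:bernstein}.

Call an output \emph{pure} if it is an affine function of the neurons alone. Since
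$2\sin\theta\sin\theta'=\cos(\theta-\theta')-\cos(\theta+\theta')$, a product of pure
outputs is a pure output of a larger circuit, whose new phases are shifted sums and
differences of old ones. By the chain rule and induction over the neurons, partial
derivatives of outputs are pure in the same way. Hence products of pure tame
functions and partial derivatives of tame functions are pure and tame.

We also use Fej\'er means in the angles. If $\chi$ has Lipschitz constant $L$, its
product Fej\'er mean of order $n$ is within $C_rLn^{-1/2}$ of $\chi$. This mean
multiplies each Fourier coefficient by a number in $[0,1]$ and preserves the constant
term.

A \emph{frame} consists of tame functions $\Theta_1,\ldots,\Theta_r$ on $Z_r$, a
partition of the indices into nonempty groups $G_1,\ldots,G_u$, and positive
\emph{speeds} $1=\Lambda_0\prec\Lambda_1\prec\dots\prec\Lambda_u$, subject to two
conditions. The first is the following.
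\begin{enumerate}
\item[(F1)] For $j\in G_a$, the function $\Theta_j$ depends only on $t$ and the
angles in $G_1,\ldots,G_{a-1}$.
\end{enumerate}
By (F1), the equations
\[
\vartheta_j(t)=\Theta_j(t,\vartheta(t)),\qquad\Omega_j=D\Theta_j,\qquad
D=\partial_t+\sum_j\Omega_j\,\partial_{\phi_j}
\]
define $\vartheta$ and $\Omega$ recursively, and
$\frac d{dt}F(t,\vartheta(t))=(DF)(t,\vartheta(t))$. Each $\Omega_j$ is pure and
tame, and it depends only on $t$ and the groups before that of $j$. Thus $D$
preserves tameness. The second condition excludes resonances within a group.
\begin{enumerate}
\item[(F2)] $\|k\cdot\Omega\|\asymp\Lambda_a$ for every nonzero moderate integer
vector $k$ supported in $G_a$.
\end{enumerate}
Say that a function has \emph{order $a$} if it depends only on $t$ and the angles in
$G_1,\ldots,G_a$. By (F2),
\begin{equation}\label{eq:D}
\|DF\|\preceq\Lambda_a\|\nabla F\|\qquad\text{if $F$ has order $a$}.
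\end{equation}

\begin{lemma}\label{lem:equi}
Every frame satisfies \eqref{eq:equi}.
\end{lemma}

\begin{proof}
We induct on the number of groups, the case $u=0$ being trivial. For any constant
$A$, a Fej\'er mean of moderate order is within $R^{-A}$ of $\chi$. It has a moderate
number of terms, and its constant term contributes $\int_{Z_r}\chi$. Selecting the
largest of the other contributions for each $\nu$, we see that it suffices to prove
\[
\int_0^1c(t)e^{\mathrm ik\cdot\vartheta(t)}\,dt\prec1,
\]
where $k\ne0$ is a moderate integer vector and $c$ has moderate norm and Lipschitz
constant.

Let $G_a$ be the last group on which $k$ is nonzero. By (F2), the tame function
$H=k\cdot\Omega$ has order $a-1$ and $\|H\|\asymp\Lambda_a$. For $h=H/\|H\|$, the
bounds \eqref{eq:bernstein} and \eqref{eq:D} give $\|Dh\|\preceq\Lambda_{a-1}$. Given
a constant $A$, use \eqref{eq:admissible} to choose $\delta=R^{-B}$ with
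$|\{|h|\le2\delta\}|\le R^{-A}$. Let $\zeta$ be the piecewise linear cutoff that
vanishes on $[-\delta,\delta]$ and equals one outside $[-2\delta,2\delta]$. From now
on, evaluate $h$ at $(t,\vartheta(t))$. The first $a-1$ groups form a frame, so the
induction hypothesis gives $\int_0^1(1-\zeta(h))\,dt\le2R^{-A}$.

The Lipschitz function $g=c\,\zeta(h)/h$ satisfies $\sup|g|\preceq1$ and
$\operatorname{ess\,sup}|g'|\preceq\Lambda_{a-1}$. Since
$(k\cdot\vartheta)'=\|H\|h$, integration by parts gives
\[
\int_0^1c\,\zeta(h)e^{\mathrm ik\cdot\vartheta}\,dt
=\frac1{\mathrm i\|H\|}\int_0^1g\,\bigl(e^{\mathrm ik\cdot\vartheta}\bigr)'\,dt
\preceq\frac{\Lambda_{a-1}}{\Lambda_a}\prec1.
\]
The omitted part is at most $2R^{-A}\sup|c|$, and $A$ is arbitrary.
\end{proof}

The next lemma shows that a frame can absorb any new phase.

\begin{lemma}\label{lem:extend}
Let a frame and a tame function $\Psi$ on $Z_r$ be given. After adding at most one
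function and one angle to the frame, we can write
\begin{equation}\label{eq:reduced}
\Psi=c+B+\frac1b\,k\cdot\Theta,
\end{equation}
where $c$ is a real sequence, $B$ is tame with moderate norm, and $b\ge1$ and the
entries of $k$ are moderate integers.
\end{lemma}

\begin{proof}
Functions of the form \eqref{eq:reduced} are closed under addition and subtraction.
We may therefore modify $\Psi$ by such functions, and we are done if the modified
$\Psi$ can be added to the frame. The old functions do not depend on the new angle,
so adding it does not change their derivatives under $D$. We descend through
$a=u,u-1,\ldots,0$, maintaining the condition
\begin{equation}\label{eq:invariant}
\Psi\text{ has order }a,\qquad\text{and}\qquad\|D\Psi\|\prec\Lambda_{a+1}\ \text{ if }a<u.
\end{equation}
It holds at the start, for $a=u$.

\step{1}{Insert a new speed if possible.}
If $\Lambda_a\prec\|D\Psi\|$, insert $\Psi$ as a group by itself directly after the
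first $a$ groups, with speed $\|D\Psi\|$. By \eqref{eq:invariant}, the result is a
frame. Assume from now on that $\|D\Psi\|\preceq\Lambda_a$. If $a=0$, then $\Psi$ is
a function of $t$ with moderate derivative. It has the form $c+B$, and we are done.
Let $a\ge1$.

\step{2}{Remove the dependence on $G_a$.}
Let $\Psi^0$ be obtained from $\Psi$ by setting the angles in $G_a$ to zero, and put
$B=\Psi-\Psi^0$. We claim that $\|B\|$ is moderate. Assume $B\ne0$, and take Fourier
coefficients in the angles of $G_a$. The functions $\Omega_j$ of the first $a$ groups
do not depend on these angles. For $k\ne0$ we have $\widehat\Psi_k=\widehat B_k$, and
therefore
\begin{equation}\label{eq:fourier}
\widehat{(D\Psi)}_k=D\widehat B_k+\mathrm i(k\cdot\Omega)\widehat B_k.
\end{equation}
By \eqref{eq:bernstein}, a Fej\'er mean of moderate order in these angles is within
$\|B\|/4$ of $B$. Compare a point where $|B|=\|B\|$ with the point obtained by
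setting its angles in $G_a$ to zero, where $B=0$. The Fej\'er mean changes by at
least $\|B\|/2$, while its term with $k=0$ does not change. Hence
$\|\widehat B_k\|\succeq\|B\|$ for some moderate $k\ne0$.

Since $\|\nabla\widehat B_k\|\le\|\nabla B\|\preceq\|B\|$, there is a constant $A$
such that $|\widehat B_k|\ge R^{-A}\|B\|$ on a set of measure greater than $R^{-A}$.
By \eqref{eq:admissible} and (F2), this set contains a point where
$|k\cdot\Omega|\succeq\Lambda_a$. At that point the last term in \eqref{eq:fourier}
is $\succeq\Lambda_a\|B\|$. On the other hand,
$\|D\widehat B_k\|\preceq\Lambda_{a-1}\|B\|\prec\Lambda_a\|B\|$ by \eqref{eq:D}. It
follows that
\[
\Lambda_a\|B\|\preceq\|D\Psi\|\preceq\Lambda_a,
\]
which proves the claim. Replace $\Psi$ by $\Psi^0$. Now $\Psi$ has order $a-1$, and
still $\|D\Psi\|\preceq\Lambda_a$, because $\|DB\|\preceq\Lambda_a$.

\step{3}{Join the group or lower the speed.}
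Suppose that $\|bD\Psi+k\cdot\Omega\|\succeq\Lambda_a$ for every moderate integer
$b\ge1$ and every moderate integer vector $k$ supported in $G_a$. Then adding $\Psi$
to $G_a$ preserves (F1) and (F2), and we are done. Otherwise some such pair satisfies
$\|bD\Psi+k\cdot\Omega\|\prec\Lambda_a$. Replace $\Psi$ by $\Psi+k\cdot\Theta/b$.
This function satisfies \eqref{eq:invariant} with $a-1$ in place of $a$, and we
return to Step~1. The descent ends after at most $u+1$ rounds.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fast}]
Start with the empty frame. Suppose that a frame and tame functions
$Y_1,\ldots,Y_{j-1}$ represent the first $j-1$ neurons. The next phase equals
$\Psi(t,\vartheta(t))$, where $\Psi$ is an affine combination of
$t,Y_1,\ldots,Y_{j-1}$ and is therefore tame. Apply Lemma~\ref{lem:extend}, and then
replace every $\Theta_i(t,\phi)$ by $\Theta_i(t,b\phi)/b$. This replaces $\vartheta$
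by $\vartheta/b$ and $\Omega(t,\phi)$ by $\Omega(t,b\phi)/b$. Since $b$ is moderate,
we again have a frame. The earlier neurons are now represented by $Y_i(t,b\phi)$. By
\eqref{eq:reduced}, the new one is represented by the tame function
\[
Y_j(t,\phi)=\sin\bigl(c+k\cdot\phi+B(t,b\phi)\bigr).
\]
After $s$ steps the frame has at most $s$ angles, and Lemma~\ref{lem:equi} gives
\eqref{eq:equi}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

In the architecture of \cite{ZSX}, one sine neuron per layer is enough for decoding.
Using the other to start streams of digits raises the exponent of the width from
$\ell$ to the order $\ell+\ell^2/d$, along one sequence of layers and for every $L^p$
target. At each fixed depth, no choice of real weights improves this order on
H\"older classes. Freezing the earlier layers therefore costs at most an absolute
factor in the exponent.

Two questions remain. The first is the leading constant: as $\ell/d\to\infty$, our
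upper and lower exponents differ by a factor of $16$. The second concerns fixed width
and unbounded depth. The constants in Theorem~\ref{thm:lower} come from compactness,
and we have no estimate of their dependence on the number of sines. We know that the
worst-case error is positive at every depth, but we have not shown that the scale
$2^{-cN\ell}$ has the optimal order as $\ell\to\infty$. An explicit exponent in
Theorem~\ref{thm:remez} would be a first step.

\end{document}
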